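\documentclass[11pt,onecolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\tp}{\tilde p}
\newcommand{\tq}{\tilde q}
\newcommand{\tP}{\tilde P}
\newcommand{\tQ}{\tilde Q}

\begin{document}
\title{Large-Sample Comparison of Experiments Under Moment Constraints by Multivariate R\'enyi Divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Binary distributions minimize the $\alpha$-divergence for all given unequal means and all given variances exactly when $\alpha\in[-1,2]$. We prove a large-sample converse to such bounds, for any finite number of hypotheses, any dimension $d$ and any moment order $1<r<\infty$. An experiment $\bP$ dominates an experiment $\bQ$ if every $\Reals^d$-valued statistic of $\bQ$ can be replaced by a statistic of $\bP$ that has, under each hypothesis, the same mean and no larger $r$-th absolute central moment in any direction. Assume that the R\'enyi divergences of order $r/(r-1)$ between the members of $\bQ$ are finite. Then $n$ observations of $\bP$ dominate $n$ observations of $\bQ$ for all large $n$ if an explicit family of multivariate R\'enyi divergences is strictly larger for $\bP$, and only if it is at least as large. The family consists of the divergences with order in $[1,r/(r-1)]$, and those with order below $1$ that involve at most $d+1$ distributions. For two hypotheses and $r=2$, it corresponds to $\alpha\in[-1,2]$. We deduce the exact exchange rate between the experiments when the members of $\bP$ are distinct, a large-sample criterion for a discrete channel to be less noisy than a channel with positive entries, and a representation of the additive functionals that respect means and covariances on experiments with finite $\chi^2$-divergences.
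\end{abstract}

\section{Introduction}
Two probability measures must be far apart if their means differ by much more than their standard deviations. The Hammersley--Chapman--Robbins bound~\cite{chapman} expresses this for the $\chi^2$-divergence, and Barankin~\cite{barankin} treated other absolute moments. For the Kullback--Leibler divergence, Nishiyama and Sason~\cite{ns} showed that the least value under given unequal means and given variances is attained by a pair of measures on two points. Nishiyama~\cite{nishiyama} then proved that the $\alpha$-divergence has this property if and only if $\alpha\in[-1,2]$. Bounds from the moments of vector-valued features were studied by Bach~\cite{bach}.

These results go from moments to divergences. An experiment, that is, a family of probability measures indexed by hypotheses, cannot support a statistic with prescribed means and small variances unless certain divergences are large. This paper concerns the opposite direction. If those divergences are larger for one experiment than for another, can every statistic of the second be reproduced from the first, with the same means and no larger variances?

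We show that it can in large samples, and we determine which divergences are needed for finitely many hypotheses, statistics in $\Reals^d$ and moments of order $1<r<\infty$. The moment order sets the largest R\'enyi order, which is $r/(r-1)$. The dimension sets the number of distributions that enter a divergence of order below $1$, which is $d+1$. Strict inequalities between these divergences are sufficient, provided that the second experiment has finite divergences of order $r/(r-1)$. Weak inequalities are always necessary. In this sense the range $[-1,2]$ of~\cite{nishiyama} is the complete list of obstructions for two hypotheses and variances.

The closest earlier results concern Blackwell's order~\cite{blackwell}, in which whole distributions must be reproduced. Mu, Pomatto, Strack and Tamuz~\cite{mpst} obtained its large-sample criterion for two hypotheses with bounded likelihood ratios. Farooq, Fritz, Haapasalo and Tomamichel~\cite{ffht} did so for several hypotheses on finite sets by real-algebraic methods, and extensions are given in~\cite{vth,haapasalo}. The form of our theorem follows these papers, as does the way in which Corollaries~\ref{cor_rate} and~\ref{cor_additive} are deduced from it. Their criteria involve R\'enyi orders up to infinity, so they do not apply under our assumptions. Our proof constructs the required statistic directly, and it allows unbounded likelihood ratios.

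The case $d=1$, $r=2$ gives a large-sample theorem for the less noisy order of K\"orner and Marton~\cite{km}, through its description by the $\chi^2$-divergence due to Makur and Polyanskiy~\cite{mp}. Unbiased reconstructions with smaller variance have also been used recently to compare quantum channels~\cite{zw,hirche}.

Section~\ref{sec_prelim} fixes the definitions. The results are stated in Section~\ref{sec_main}, the two theorems are proved in Section~\ref{sec_proofs}, and Section~\ref{sec_concl} lists the cases left open. Three lemmas are proved in the Appendices.

\section{Preliminaries}\label{sec_prelim}
Fix integers $k\geq2$ and $d\geq 1$ and a number $r\in(1,\infty)$, and put $r':=r/(r-1)$. We write $[k]:=\{1,\dots,k\}$. The set of probability vectors on $[k]$ is $\Delta$, and its vertices are $e_1,\dots,e_k$.

\begin{definition}
An \emph{experiment} is a tuple $\bP=(P_1,\dots,P_k)$ of probability measures on a measurable space. Their densities with respect to a dominating measure $\mu$ are $p_1,\dots,p_k$. The experiment is \emph{finite and positive} if the space is finite and every point has positive probability under every $P_j$. A \emph{garbling} of $\bP$ is obtained by applying one Markov kernel to all the $P_j$. We put $\bP\otimes\bQ:=(P_j\otimes Q_j)_{j\in[k]}$, and $\bP^n$ is the experiment of $n$ independent observations.
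\end{definition}

A statistic is a measurable function on the sample space of an experiment. Its expectation under the $j$-th measure of that experiment is denoted by $\E_j$, and $\|Z\|_j:=(\E_j|Z|^r)^{1/r}$.

\begin{definition}\label{def_dom}
Let $K>0$. We say that $\bP$ \emph{dominates $\bQ$ with factor $K$} if, for every $\Reals^d$-valued statistic $X$ of $\bQ$ with $\|X\|_j<\infty$ and means $m_j:=\E_jX$ for $j\in[k]$, there is a statistic $Y$ of $\bP$ such that
\begin{align}\label{eq_dom}
\E_jY=m_j,\qquad \|u\cdot(Y-m_j)\|_j\leq K\,\|u\cdot(X-m_j)\|_j
\end{align}
for all $j\in[k]$ and $u\in\Reals^d$. When $K=1$, we write $\bP\succeq_{d,r}\bQ$.
\end{definition}

For $r=2$ and $K=1$, condition~\eqref{eq_dom} says that the mean vectors agree and that $\mathrm{Cov}_j(X)-\mathrm{Cov}_j(Y)$ is positive semidefinite for every $j$. The relation $\succeq_{d,r}$ is transitive. By the conditional Jensen inequality, $\bP\succeq_{d,r}\bP'$ for every garbling $\bP'$ of $\bP$.

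\begin{definition}[cf.~\cite{torgersen,ffht}]
An \emph{index} is a triple $\lambda=(i,\beta,\alpha)$ with $i\in[k]$, $\beta\in\Delta$, $\beta_i=0$ and $\alpha\in[1/k,\infty)$. Put $a:=\alpha e_i+(1-\alpha)\beta$ and $L:=\sum_{j:\beta_j>0}\beta_j\log(p_i/p_j)$. The \emph{Hellinger transform} is
\begin{align}
H_\bP(a):=\int\prod_{j}p_j^{a_j}\,\dif\mu=\E_i\,e^{(\alpha-1)L},
\end{align}
where the last expression fixes the meaning when densities vanish, and $H_\bP(e_i)=1$. The \emph{multivariate R\'enyi divergence} of order $\alpha$ is
\begin{align}
D_\lambda(\bP):=
\begin{dcases}
\frac{1}{\alpha-1}\log H_\bP(a), & \alpha\neq1,\\
\sum_{j:\beta_j>0}\beta_jD(P_i\|P_j), & \alpha=1,
\end{dcases}
\end{align}
where $D(\cdot\|\cdot)$ is the Kullback--Leibler divergence.
\end{definition}

The restriction $\alpha\geq1/k$ loses nothing, since every $a\in\Delta$ has an entry that is at least $1/k$. We use the following standard consequences of the inequalities of H\"older and Jensen. The divergence $D_\lambda$ takes values in $[0,\infty]$ and is nondecreasing in $\alpha$. It is additive under $\otimes$, and garbling does not increase it. It is positive if the $P_j$ are pairwise distinct.

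\begin{definition}
Let $\Lambda(d,r)$ be the compact set of indices $(i,\beta,\alpha)$ that satisfy one of the following conditions.
\begin{enumerate}[(1)]
\item $1\leq\alpha\leq r'$.
\item $1/k\leq\alpha\leq1$, and $\beta$ has at most $d$ nonzero entries.
\end{enumerate}
\end{definition}

The vectors $a$ that arise from condition (1) are exactly
\begin{align}\label{eq_cone}
a=r'e_i-(r'-1)b,\qquad b\in\Delta,
\end{align}
and then $\alpha-1=(r'-1)(1-b_i)$. For $k=2$, $D_\lambda$ is the usual R\'enyi divergence from $P_i$ to the other measure, which is an increasing function of the $\alpha$-divergence. Exchanging the measures in an $\alpha$-divergence replaces $\alpha$ by $1-\alpha$. Thus, for $k=2$, comparing $D_\lambda$ on $\Lambda(d,2)$ means comparing the $\alpha$-divergences from $P_1$ to $P_2$ for $\alpha\in[-1,2]$.

\begin{definition}
An experiment $\bQ$ is \emph{$r$-regular} if its members are mutually absolutely continuous and
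\begin{align}
M_\bQ:=\max_{i,j}\int q_i^{r'}q_j^{1-r'}\,\dif\mu<\infty .
\end{align}
We then choose $\mu$ so that all the $q_j$ are positive.
\end{definition}

Finite and positive experiments are $r$-regular, and so are products of $r$-regular experiments. For $r=2$, regularity means that all pairwise $\chi^2$-divergences are finite.

\section{Main results}\label{sec_main}
\begin{theorem}\label{thm_main}
Let $\bP$ and $\bQ$ be experiments with $k$ hypotheses.
\begin{enumerate}[(a)]
\item Suppose that $\bQ$ is $r$-regular and that
\begin{align}\label{eq_strict}
D_\lambda(\bP)>D_\lambda(\bQ)\quad\text{for all }\lambda\in\Lambda(d,r).
\end{align}
Then there is $c>0$ such that, for all large $n$, $\bP^n$ dominates $\bQ^n$ with factor $e^{-cn}$. In particular, $\bP^n\succeq_{d,r}\bQ^n$ for all large $n$.

\item Suppose that, for infinitely many $n$, $\bP^n$ dominates $\bQ^n$ with a factor $K_n\leq e^{o(n)}$. Then
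\begin{align}\label{eq_weak}
D_\lambda(\bP)\geq D_\lambda(\bQ)\quad\text{for all }\lambda\in\Lambda(d,r).
\end{align}

\item For every index $\lambda\notin\Lambda(d,r)$, there are experiments on finite sets that satisfy the assumptions of (a) and have $D_\lambda(\bP)<D_\lambda(\bQ)$.
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is given in Subsection~\ref{sub_main}.
\end{proof}

The sample size in (a) does not depend on the statistic that is to be reproduced. The gap between strict and weak inequalities disappears at the level of rates.

\begin{corollary}\label{cor_rate}
Let $\bQ$ be $r$-regular, let the members of $\bP$ be pairwise distinct, and put
\begin{align}
\kappa^*:=\inf\Bigl\{\frac{D_\lambda(\bP)}{D_\lambda(\bQ)}:\lambda\in\Lambda(d,r),\ D_\lambda(\bQ)>0\Bigr\},
\end{align}
with $\inf\emptyset=\infty$. The relation $\bP^n\succeq_{d,r}\bQ^{\lceil\kappa n\rceil}$ holds for all large $n$ if $0<\kappa<\kappa^*$, and it fails for all large $n$ if $\kappa>\kappa^*$.
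\end{corollary}
\begin{proof}
Discarding observations is a garbling. If $\kappa<l/h<\kappa^*$ with positive integers $l$ and $h$, then $\bP^h$ and $\bQ^l$ satisfy~\eqref{eq_strict}. For $s=\lfloor n/h\rfloor$ and large $n$, we obtain
\begin{align*}
\bP^n\succeq_{d,r}\bP^{hs}\succeq_{d,r}\bQ^{ls}\succeq_{d,r}\bQ^{\lceil\kappa n\rceil}.
\end{align*}
If $\kappa>l/h>\kappa^*$ and the relation holds for infinitely many $n$, then taking $s=\lceil n/h\rceil$ gives $\bP^{hs}\succeq_{d,r}\bQ^{ls}$ for infinitely many $s$. This contradicts Theorem~\ref{thm_main}(b).
\end{proof}

Two examples show how $r$ and $d$ affect the rate. For Gaussian measures $\mathcal N(v_j,I)$, the variable $L$ is Gaussian, and
\begin{align*}
D_\lambda=\frac12\sum_j\beta_j|v_i-v_j|^2+\frac{\alpha-1}{2}\Bigl|v_i-\sum_j\beta_jv_j\Bigr|^2,\qquad
\log H(a)=-\frac12\sum_{j<l}a_ja_l|v_j-v_l|^2 .
\end{align*}
First, let $P_\theta=\mathcal N(\theta,1)$ and $Q_\theta=\mathcal N(|\theta|,1)$ for $\theta\in\{-1,0,1\}$. Then $D_\lambda(\bP)\geq D_\lambda(\bQ)$ unless $\alpha>1$ and $i$ is the hypothesis $0$. In that case the ratio is $(1+(\alpha-1)(\beta_1-\beta_{-1})^2)/\alpha$. Hence
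\begin{align}
\kappa^*=1-1/r .
\end{align}
Although $\bP$ separates every pair of hypotheses at least as well as $\bQ$, matching variances asymptotically takes two observations of $\bP$ for each observation of $\bQ$.

Next, let $\bP$ be the \emph{erasure experiment}, which shows an erasure symbol with probability $\epsilon\in(0,1)$ and otherwise reveals the hypothesis. Then $H_\bP(a)=\epsilon$ for $\alpha<1$, and $D_\lambda(\bP)=\infty$ for $\alpha\geq1$. For $Q_j=\mathcal N(e_j,I_k)$, we have $-\log H_\bQ(a)=(1-|a|^2)/2$. Hence
\begin{align}
\kappa^*=2\Bigl(1+\frac1d\Bigr)\log\frac1\epsilon,\qquad 1\leq d\leq k-1 .
\end{align}

For means and covariances, the necessary conditions already hold for one observation.

\begin{theorem}\label{thm_one}
Let $\lambda$ be an index. The implication
\begin{align}
\bP\succeq_{d,2}\bQ\quad\Longrightarrow\quad D_\lambda(\bP)\geq D_\lambda(\bQ)
\end{align}
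holds for all experiments if and only if $\lambda\in\Lambda(d,2)$.
\end{theorem}
\begin{proof}
The proof is given in Subsection~\ref{sub_one}.
\end{proof}

To recover the lower bound of~\cite[Theorem 2]{nishiyama}, let $\bP$ be a pair of measures on $\Reals$, and let $\bQ$ be the pair on two points with the same means and variances. Every function on two points is affine, so $\bP\succeq_{1,2}\bQ$. For $k=2$, the sufficiency in Theorem~\ref{thm_one} is also closely related to the description of the less noisy order by operator convex functions~\cite[Theorem 3.1]{makur}.

An experiment on a finite set is a discrete memoryless channel with input alphabet $[k]$, and $\bP^n$ is the channel that sends the same input $n$ times. Write $P_\pi:=\sum_j\pi_jP_j$. The channel $\bP$ is \emph{less noisy} than $\bQ$ if $D(P_\sigma\|P_\pi)\geq D(Q_\sigma\|Q_\pi)$ for all $\sigma,\pi\in\Delta$. By~\cite[Theorem 1]{mp}, this is equivalent to
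\begin{align}\label{eq_chi}
\chi^2(P_\sigma\|P_\pi)\geq\chi^2(Q_\sigma\|Q_\pi)\quad\text{for all }\sigma,\pi\in\Delta,
\end{align}
where $\chi^2(P\|Q):=\int p^2/q\,\dif\mu-1$.

\begin{corollary}
Let $\bP$ and $\bQ$ be discrete memoryless channels with input alphabet $[k]$, and let all transition probabilities of $\bQ$ be positive. If $D_\lambda(\bP)>D_\lambda(\bQ)$ on $\Lambda(1,2)$, then $\bP^n$ is less noisy than $\bQ^n$ for all large $n$. If $\bP^n$ is less noisy than $\bQ^n$ for some $n$, then $D_\lambda(\bP)\geq D_\lambda(\bQ)$ on $\Lambda(1,2)$.
\end{corollary}
\begin{proof}
Subsection~\ref{sub_one} shows that $\succeq_{1,2}$ implies~\eqref{eq_chi}, and that~\eqref{eq_chi} implies the weak inequalities on $\Lambda(1,2)$. Apply these facts to $\bP^n$ and $\bQ^n$, and use Theorem~\ref{thm_main}(a) and the additivity of $D_\lambda$.
\end{proof}

\begin{corollary}\label{cor_additive}
Let $\Phi$ be a real-valued function of $2$-regular experiments with $k$ hypotheses. The following are equivalent.
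\begin{enumerate}[(a)]
\item $\Phi(\bP\otimes\bQ)=\Phi(\bP)+\Phi(\bQ)$ always holds, and $\bP\succeq_{d,2}\bQ$ implies $\Phi(\bP)\geq\Phi(\bQ)$.
\item There is a finite Borel measure $\zeta$ on $\Lambda(d,2)$ such that $\Phi(\bP)=\int D_\lambda(\bP)\,\zeta(\dif\lambda)$ for every $2$-regular $\bP$.
\end{enumerate}
\end{corollary}
\begin{proof}
By Lemma~\ref{lem_approx} below, $F_\bP(\lambda):=D_\lambda(\bP)$ is continuous on $\Lambda(d,2)$. Theorem~\ref{thm_one} shows that (b) implies (a).

Assume (a), and fix a finite and positive experiment $\bU$ with distinct members, so that $\min F_\bU>0$. If $F_\bP\geq F_\bQ$, then Theorem~\ref{thm_main}(a) applies to $\bP^h\otimes\bU$ and $\bQ^h$ for every positive integer $h$. Hence $h\Phi(\bP)+\Phi(\bU)\geq h\Phi(\bQ)$, and so $\Phi(\bP)\geq\Phi(\bQ)$. It follows that
\begin{align*}
(F_\bP-F_\bQ)/h\longmapsto(\Phi(\bP)-\Phi(\bQ))/h
\end{align*}
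is a well-defined positive linear functional on a rational vector space of continuous functions. This space contains $F_\bU$. The functional is therefore bounded, and it extends to a positive real-linear functional on the uniform closure. By the M.~Riesz extension theorem, it extends to a positive functional on all continuous functions on $\Lambda(d,2)$. The Riesz representation theorem gives $\zeta$.
\end{proof}

\section{Proofs of main results}\label{sec_proofs}
\subsection{Proof of Theorem~\ref{thm_main}}\label{sub_main}
\begin{lemma}\label{lem_approx}
\leavevmode
\begin{enumerate}[(1)]
\item Every experiment $\bP$ has finite and positive garblings $\bP_1,\bP_2,\dots$ such that $D_\lambda(\bP_s)$ increases to $D_\lambda(\bP)$ for every index $\lambda$.
\item If $\bQ$ is $r$-regular, then on the indices with $\alpha\leq r'$ the function $\lambda\mapsto D_\lambda(\bQ)$ is continuous and at most $(\log M_\bQ)/(r'-1)$.
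\end{enumerate}
\end{lemma}
\begin{proof}
The proof is in Appendix~\ref{ap_approx}.
\end{proof}

The next lemma is a lower bound of Chernoff type. For fixed weights, the exponent is the multivariate Chernoff divergence of~\cite{mnw}. We need a form that is uniform in the weights.

\begin{lemma}\label{lem_min}
Let $S\subseteq[k]$ be nonempty. Let $f_j$, $j\in S$, be positive integrable functions with $\int f_i^{r'}f_j^{1-r'}\dif\mu<\infty$ for all $i,j\in S$. For probability vectors $b$ on $S$ and for $t\in(0,\infty)^S$, put
\begin{align*}
h(b):=\int\prod_{j\in S}f_j^{b_j}\,\dif\mu,\qquad
I_n(t):=\int\min_{j\in S}\bigl(t_jf_j^{\otimes n}\bigr)\,\dif\mu^{\otimes n}.
\end{align*}
For every $\epsilon>0$, there are a finite set $F$ of probability vectors on $S$ and an integer $n_0$ such that, for all $n\geq n_0$ and all $t$,
\begin{align}
\frac1{I_n(t)}\leq e^{\epsilon n}\sum_{b\in F}h(b)^{-n}\prod_{j\in S}t_j^{-b_j}.
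\end{align}
\end{lemma}
\begin{proof}
The proof is in Appendix~\ref{ap_min}.
\end{proof}

The third lemma uses the martingale decomposition behind the Efron--Stein inequality~\cite{es}. It writes a truncation error under one hypothesis in terms of statistics that are controlled under every hypothesis.

\begin{lemma}\label{lem_cov}
Let $\bQ$ be $r$-regular, and let $X$ be an $\Reals^d$-valued statistic of $\bQ^n$ with finite $r$-th moments and means $m_j$. Let $i\in[k]$, and let $G$ be an event with $Q_i^{\otimes n}(G^c)\leq\eta\leq1/2$. Then there are statistics $X_l$ and real functions $w_l$, $1\leq l\leq n$, such that
\begin{align}
m_i-\E_i[X\mid G]=\sum_{l=1}^n\E_i[w_lX_l],\qquad 0\leq w_l\leq2,\qquad \E_iw_l\leq2\eta,
\end{align}
and $\|u\cdot X_l\|_j\leq(1+M_\bQ^{1/r'})\|u\cdot(X-m_j)\|_j$ for all $j$ and $u$.
\end{lemma}
\begin{proof}
The proof is in Appendix~\ref{ap_cov}.
\end{proof}

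We also use Helly's theorem~\cite[Theorem 21.6]{rockafellar}: finitely many convex subsets of $\Reals^d$ have a common point if every subfamily of at most $d+1$ of them has one.

The proof of (a) has four steps. After fixing typical sets, we use the orders up to $1$ to build a statistic with small errors. The orders above $1$ then allow us to remove its bias.

\begin{proof}[Proof of (a)]
\emph{Step 1: typical sets.} By Lemma~\ref{lem_approx}, the sets $\{\lambda\in\Lambda(d,r):D_\lambda(\bP_s)>D_\lambda(\bQ)\}$ are relatively open, increase with $s$, and cover the compact set $\Lambda(d,r)$. One of them is the whole set. Since $\bP^n\succeq_{d,r}\bP_s^n$, we may assume that $\bP$ is finite and positive.

Choose $\gamma>0$ and $B>0$ such that $D_\lambda(\bP)\geq D_\lambda(\bQ)+3\gamma$ and $D_\lambda(\bQ)\leq B$ on $\Lambda(d,r)$. If $a\in\Delta$ has at most $d+1$ nonzero entries, then
\begin{align}\label{eq_gap1}
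H_\bP(a)\leq e^{-\gamma z}H_\bQ(a),\qquad H_\bQ(a)\geq e^{-Bz},\qquad\text{where }z=1-\max_ja_j .
\end{align}
If $a$ is given by~\eqref{eq_cone}, then
\begin{align}\label{eq_gap2}
H_\bP(a)\geq e^{\gamma(r'-1)z}H_\bQ(a)\geq1,\qquad\text{where }z=1-b_i .
\end{align}
In both cases $H_\bP(a)$ is bounded away from $0$ and $\infty$, uniformly in $a$.

We reserve $k-1$ observations of $\bP$ for Step 4 and put $N:=n-k+1$. Let $\tP_j$ be the members of $\bP^N$, with probability mass functions $\tp_j$. Let $\tQ_j$ be the members of $\bQ^n$, with densities $\tq_j$. Put $D_{ij}:=D(Q_i\|Q_j)$, and define
\begin{align*}
G_i&:=\{\tq_i\leq e^{n(D_{ij}+\gamma)}\tq_j\text{ for all }j\neq i\},\\
T_i&:=\{\tp_i\geq e^{n(D_{ij}+2\gamma)}\tp_j\text{ for all }j\neq i\}.
\end{align*}
The sets $T_i$ are disjoint. We have $D(P_i\|P_j)\geq D_{ij}+3\gamma$, and the log-likelihood ratios have finite moment generating functions near $0$. By the Chernoff bound and the definition of $T_i$, there is $\delta>0$ such that, for large $n$,
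\begin{align}\label{eq_typ}
\tQ_i(G_i^c)\leq e^{-\delta n},\qquad\tP_i(T_i^c)\leq e^{-\delta n},\qquad
\tP_j(T_i)\leq e^{-n(D_{ij}+2\gamma)}\quad(j\neq i).
\end{align}

Let $X$ be a statistic of $\bQ^n$ as in Definition~\ref{def_dom}, and put
\begin{align*}
\nu_j(u):=\|u\cdot(X-m_j)\|_j,\qquad \xi_i:=\E_i[X\mid G_i].
\end{align*}
Below, $c$ and $C$ are positive constants that may change from line to line, and $n$ is large. The constants do not depend on $n$, $X$ or $u$, and the required size of $n$ does not depend on $X$ or $u$. We call a statistic $Z$ of $\bP^N$ \emph{small} if $\|u\cdot Z\|_j\leq e^{-cn}\nu_j(u)$ for all $j$ and $u$. We will twice use the inequality
\begin{align}\label{eq_max}
\max\{A_1z,\ \delta-A_2z\}\geq\frac{A_1\delta}{A_1+A_2},\qquad A_1,A_2>0,\quad z\in\Reals .
\end{align}

\emph{Step 2: a biased statistic.} We construct a statistic $Y_0$ of $\bP^N$ that equals $\xi_i$ on $T_i$ and satisfies
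\begin{align}\label{eq_Y0}
\|u\cdot(Y_0-m_j)\|_j\leq e^{-cn}\nu_j(u)\quad\text{for all }j\text{ and }u.
\end{align}
For $j\neq i$, Jensen's inequality and the definition of $G_i$ give $|u\cdot(\xi_i-m_j)|^r\leq2e^{n(D_{ij}+\gamma)}\nu_j(u)^r$. For $j=i$, H\"older's inequality gives
\begin{align*}
|u\cdot(\xi_i-m_i)|\leq2\,\E_i\bigl[|u\cdot(X-m_i)|1_{G_i^c}\bigr]\leq2e^{-\delta n/r'}\nu_i(u).
\end{align*}
By~\eqref{eq_typ}, it follows that
\begin{align}\label{eq_onT}
\tP_j(T_i)\,|u\cdot(\xi_i-m_j)|^r\leq e^{-cn}\nu_j(u)^r\quad\text{for all }i,j.
\end{align}

Let $R$ be the complement of $\bigcup_iT_i$, so that $\tP_j(R)\leq e^{-\delta n}$ for all $j$. Fix $\omega\in R$. For nonempty $S\subseteq[k]$ with $|S|\leq d+1$, put
\begin{align*}
g_S:=\min_{j\in S}\frac{\tq_j}{\tp_j(\omega)},\qquad I_S:=\int g_S\,\dif\mu^{\otimes n},\qquad
x_S:=\frac1{I_S}\int Xg_S\,\dif\mu^{\otimes n},
\end{align*}
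and let $\rho(\omega):=\max_S1/I_S$. Consider the convex sets
\begin{align*}
K_j:=\{x\in\Reals^d:\ \tp_j(\omega)\,|u\cdot(x-m_j)|^r\leq\rho(\omega)\nu_j(u)^r\text{ for all }u\}.
\end{align*}
By Jensen's inequality, $x_S\in K_j$ for every $j\in S$. By Helly's theorem, the $K_j$ have a common point, which we take as $Y_0(\omega)$. Then
\begin{align}\label{eq_onR}
\E_j\bigl[|u\cdot(Y_0-m_j)|^r1_R\bigr]\leq\nu_j(u)^r\sum_{\omega\in R}\rho(\omega).
\end{align}
Apply Lemma~\ref{lem_min} to each $S$, with $f_j=q_j$ and $t_j=1/\tp_j(\omega)$. For every $\epsilon>0$, we obtain a finite set $F\subset\Delta$ of vectors with at most $d+1$ nonzero entries such that
\begin{align*}
\sum_{\omega\in R}\rho(\omega)\leq e^{\epsilon n}\sum_{a\in F}H_\bQ(a)^{-n}\sum_{\omega\in R}\prod_j\tp_j(\omega)^{a_j}.
\end{align*}
The inner sum is at most $H_\bP(a)^N$. By H\"older's inequality, it is also at most $\prod_j\tP_j(R)^{a_j}\leq e^{-\delta n}$. By~\eqref{eq_gap1} and~\eqref{eq_max}, each term of the outer sum is at most
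\begin{align*}
C\exp\bigl(-n\max\{\gamma z,\ \delta-Bz\}\bigr)\leq Ce^{-c_1n},\qquad c_1:=\frac{\gamma\delta}{\gamma+B}.
\end{align*}
Take $\epsilon=c_1/2$. Then~\eqref{eq_onT} and~\eqref{eq_onR} yield~\eqref{eq_Y0}.

\emph{Step 3: transfer of the truncation error.} Fix $i\in[k]$. We construct a small statistic $Z_i$ of $\bP^N$ with
\begin{align}\label{eq_Z}
\E_iZ_i=m_i-\xi_i .
\end{align}
For $t\in(0,\infty)^k$, define
\begin{align*}
I(t):=\sum_\omega\min_j\bigl(t_j\tp_i(\omega)^{r'}\tp_j(\omega)^{1-r'}\bigr),\qquad
\psi_t:=\frac1{I(t)}\min_j\bigl(t_j(\tp_i/\tp_j)^{r'-1}\bigr).
\end{align*}
Then $\E_i\psi_t=1$. Since $(r-1)(r'-1)=1$, we have $\psi_t^{r-1}\leq(t_j/I(t))^{r-1}\tp_i/\tp_j$. Multiplying by $\tp_j\psi_t$ and summing over $\omega$ gives
\begin{align}\label{eq_psi}
\|\psi_t\|_j\leq(t_j/I(t))^{1/r'}.
\end{align}
Let $w_l$ and $X_l$ be given by Lemma~\ref{lem_cov} for $X$ and $G_i$, with $\eta=e^{-\delta n}$. For a sample point $y$ of $\bQ^n$, put $t_j(y):=(\tq_j(y)/\tq_i(y))^{r'-1}$, and define
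\begin{align*}
Z_i(\omega):=\sum_{l=1}^n\int w_l(y)X_l(y)\,\psi_{t(y)}(\omega)\,\tQ_i(\dif y).
\end{align*}
The integrals exist because $0\leq\psi_t(\omega)\leq1/\tp_i(\omega)$. Equality~\eqref{eq_Z} follows from $\E_i\psi_t=1$. Since $t_j(y)^{1/r'}=(\tq_j(y)/\tq_i(y))^{1/r}$, Minkowski's inequality, \eqref{eq_psi} and H\"older's inequality give
\begin{align}
\|u\cdot Z_i\|_j&\leq\sum_{l=1}^n\int|u\cdot X_l|\Bigl(\frac{\tq_j}{\tq_i}\Bigr)^{1/r}\frac{w_l}{I(t(y))^{1/r'}}\,\dif\tQ_i\nonumber\\
&\leq C\nu_j(u)\sum_{l=1}^n\Bigl(\int\frac{w_l^{r'}}{I(t(y))}\,\dif\tQ_i\Bigr)^{1/r'}.\label{eq_Zbound}
\end{align}
Apply Lemma~\ref{lem_min} with $S=[k]$, $f_j=p_i^{r'}p_j^{1-r'}$ and $N$ observations. Here $h(b)=H_\bP(a)$, with $a$ given by~\eqref{eq_cone}. For every $\epsilon>0$, there is a finite set $F\subset\Delta$ such that
\begin{align}\label{eq_sum}
\int\frac{w_l^{r'}}{I(t(y))}\,\dif\tQ_i\leq e^{\epsilon n}\sum_{b\in F}H_\bP(a)^{-N}J_b,\qquad
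J_b:=\int w_l^{r'}\prod_jt_j(y)^{-b_j}\,\dif\tQ_i .
\end{align}
We bound $J_b$ in two ways. From $w_l\leq2$, we get $J_b\leq2^{r'}H_\bQ(a)^n$. From H\"older's inequality, $t_i(y)=1$ and $\E_iw_l\leq2e^{-\delta n}$, we get
\begin{align*}
J_b\leq\prod_j\Bigl(\int\frac{w_l^{r'}}{t_j(y)}\,\dif\tQ_i\Bigr)^{b_j}\leq2^{r'}e^{-\delta nb_i}M_\bQ^{\,n(1-b_i)}.
\end{align*}
By~\eqref{eq_gap2} and~\eqref{eq_max}, with $z=1-b_i$, each term of the sum in~\eqref{eq_sum} is at most
\begin{align*}
C\exp\bigl(-n\max\{\gamma(r'-1)z,\ \delta-(\delta+\log M_\bQ)z\}\bigr)\leq Ce^{-c_2n},
\end{align*}
where $c_2>0$ does not depend on $\epsilon$. Take $\epsilon=c_2/2$. Then~\eqref{eq_Zbound} shows that $Z_i$ is small.

\emph{Step 4: removal of the bias.} By~\eqref{eq_Y0}, $\|u\cdot(Y_0-\E_jY_0)\|_j\leq2e^{-cn}\nu_j(u)$. Apply Lemma~\ref{lem_cov} to the statistic $Y_0$ of $\bP^N$ and the event $T_i$, on which $Y_0=\xi_i$. The sum of the $N$ products given by the lemma is a small statistic $Z_i'$ with
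\begin{align}\label{eq_Zprime}
\E_iZ_i'=\E_iY_0-\xi_i .
\end{align}
The $P_j$ are distinct, because $D(P_i\|P_j)\geq3\gamma$ for $j\neq i$. Hence, for each $j\neq i$, some function of one observation has mean $1$ under $P_i$ and mean $0$ under $P_j$. Evaluate these $k-1$ functions on the $k-1$ reserved observations, one on each, and let $\varphi_i$ be their product. Then $|\varphi_i|\leq C$, $\E_i\varphi_i=1$, and $\E_j\varphi_i=0$ for $j\neq i$. Define
\begin{align}
Y:=Y_0+\sum_{i=1}^k\varphi_i\,(Z_i-Z_i').
\end{align}
By independence, \eqref{eq_Z} and~\eqref{eq_Zprime},
\begin{align*}
\E_jY=\E_jY_0+(m_j-\xi_j)-(\E_jY_0-\xi_j)=m_j .
\end{align*}
Since $Z_i$ and $Z_i'$ are small, \eqref{eq_Y0} gives $\|u\cdot(Y-m_j)\|_j\leq e^{-cn}\nu_j(u)$ for all $j$ and $u$.
\end{proof}

\begin{proof}[Proof of (b)]
By Lemma~\ref{lem_approx}(1), it is enough to treat a finite and positive $\bQ$, say on $s$ points. We may assume $K_n\geq1$. Fix one of the given values of $n$, and let tildes denote $n$-fold products. Let $Y$ correspond to $X$ as in~\eqref{eq_dom}. If an affine function of $X$ is the indicator of an event $A$, then the same affine function $Y'$ of $Y$ satisfies
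\begin{align}\label{eq_ind}
\E_jY'=\tQ_j(A),\qquad\|Y'\|_j\leq\tQ_j(A)+2K_n\tQ_j(A)^{1/r}\leq3K_n\tQ_j(A)^{1/r}.
\end{align}

Let $1<\alpha\leq r'$, write $a$ as in~\eqref{eq_cone}, and assume $H_\bP(a)<\infty$, since otherwise there is nothing to prove. The sum of $\prod_j\tQ_j(A)^{a_j}$ over the type classes $A$ equals $H_\bQ(a)^n$. Hence some type class $A$ has $\prod_j\tQ_j(A)^{a_j}\geq(n+1)^{-s}H_\bQ(a)^n$. Take $X=(1_A,0,\dots,0)$. The function $g:=\prod_j\tp_j^{\,b_j}$ is positive almost everywhere on $\{\tp_i>0\}$. H\"older's inequality, used twice, and~\eqref{eq_ind} give
\begin{align*}
\tQ_i(A)=\E_iY'\leq\Bigl(\int|Y'|^rg\Bigr)^{1/r}\Bigl(\int_{\tp_i>0}\tp_i^{\,r'}g^{1-r'}\Bigr)^{1/r'}
\leq3K_n\,H_\bP(a)^{n/r'}\prod_j\tQ_j(A)^{b_j/r}.
\end{align*}
Raising this to the power $r'$, we obtain $H_\bQ(a)^n\leq(n+1)^s(3K_n)^{r'}H_\bP(a)^n$. Taking $n$-th roots and letting $n\to\infty$ gives $H_\bQ(a)\leq H_\bP(a)$.

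Let $\alpha<1$, and let $S$ be the support of $a$, so that $i\in S$ and $|S|\leq d+1$. Fix $t\in(0,\infty)^S$. Partition the sample space of $\bQ^n$ into sets $A_j$, $j\in S$, such that $t_j\tq_j=\min_{l\in S}t_l\tq_l$ on $A_j$. Let $X$ consist of the indicators $1_{A_j}$ for $j\in S\setminus\{i\}$, padded with zeros. Every $1_{A_j}$, $j\in S$, is an affine function of $X$, and the corresponding functions $Y_j'$ of $Y$ have sum $1$. Thus $\sum_j|Y_j'|^r\geq k^{1-r}$, and~\eqref{eq_ind} yields
\begin{align}\label{eq_mins}
\int\min_{j\in S}t_j\tp_j\leq k^{r-1}\sum_{j\in S}t_j\E_j|Y_j'|^r\leq k^{r-1}(3K_n)^r\int\min_{j\in S}t_j\tq_j .
\end{align}
Set $t_i=1$. Writing a minimum of nonnegative numbers as the integral of the indicator that all of them exceed a level, we find
\begin{align*}
\int_{(0,\infty)^{S\setminus\{i\}}}\min_{j\in S}(t_jx_j)\prod_{j\in S\setminus\{i\}}t_j^{-a_j-1}\,\dif t_j=\prod_{j\in S}\frac{x_j^{a_j}}{a_j},\qquad x_j\geq0.
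\end{align*}
Integrating~\eqref{eq_mins} in this way gives $H_\bP(a)^n\leq k^{r-1}(3K_n)^rH_\bQ(a)^n$. Hence $H_\bP(a)\leq H_\bQ(a)$, which is~\eqref{eq_weak} for $\alpha<1$.

Finally, for $\lambda=(i,e_j,\alpha)$ with $\alpha<1$, we have $D(P_i\|P_j)\geq D_\lambda(\bP)\geq D_\lambda(\bQ)$. Letting $\alpha\uparrow1$ gives $D(P_i\|P_j)\geq D(Q_i\|Q_j)$, and the case $\alpha=1$ follows.
\end{proof}

\begin{proof}[Proof of (c)]
Let $\alpha>r'$. Define $\bQ$ on $\{0,1\}$ by $Q_i(1)=\eta^{r'-1}$ and $Q_j(1)=\eta^{r'}$ for $j\neq i$. As $\eta\to0$, we have $M_\bQ\to2$, whereas $H_\bQ(a)\geq\eta^{r'-\alpha}\to\infty$. Let $\bP$ be a power of a finite and positive experiment with distinct members, so high that all its divergences on $\Lambda(d,r)$ exceed $(\log3)/(r'-1)$. For small $\eta$, Lemma~\ref{lem_approx}(2) gives~\eqref{eq_strict}, while $D_\lambda(\bQ)>D_\lambda(\bP)$.

In the remaining case, $\alpha<1$ and the support $S$ of $a$ has at least $d+2$ elements. Let $\bP$ be the erasure experiment with $\epsilon=1/(2k)$. Define $\bQ$ on the set $S$ as follows. For $j\in S$, the measure $Q_j$ gives mass $\eta\in(0,1/k)$ to $j$ and equal masses to the other points. For $j\notin S$, it is uniform. If $a'\in\Delta$ has at most $d+1$ nonzero entries, some point of $S$ lies outside its support, and so $H_\bQ(a')\geq1/k>\epsilon$. Hence~\eqref{eq_strict} holds. On the other hand, $H_\bQ(a)\leq\sum_{j\in S}\eta^{a_j}<\epsilon=H_\bP(a)$ for small $\eta$.
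\end{proof}

\subsection{Proof of Theorem~\ref{thm_one}}\label{sub_one}
As in~\cite{ns,nishiyama}, we integrate quadratic quantities along mixtures.
\begin{proof}
If $\lambda\notin\Lambda(d,2)$, high powers of the experiments in Theorem~\ref{thm_main}(c) violate the implication. Conversely, let $\lambda\in\Lambda(d,2)$ and $\bP\succeq_{d,2}\bQ$. By Lemma~\ref{lem_approx}(1), we may assume that $\bQ$ is finite and positive.

For $b\in\Delta$ with support $S$, let $\mathrm{Dir}_b$ be the Dirichlet distribution on $S$ with parameters $b_j$. We use the classical identity~\cite{carlson}
\begin{align}\label{eq_dir}
\prod_{j\in S}x_j^{-b_j}=\int\Bigl(\sum_{j\in S}\pi_jx_j\Bigr)^{-1}\mathrm{Dir}_b(\dif\pi),\qquad x_j>0 .
\end{align}
Indeed, both sides equal $\E\exp(-\sum_j(x_j-1)\Gamma_j)$ for independent gamma variables $\Gamma_j$ with shapes $b_j$ and scale $1$. We apply~\eqref{eq_dir} to $x_j=p_j$ and to $x_j=1/p_j$, using monotone limits where densities vanish. For $a,b\in\Delta$, this gives
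\begin{align}
H_\bP(2e_i-b)&=1+\int\chi^2(P_i\|P_\pi)\,\mathrm{Dir}_b(\dif\pi),\label{eq_rel1}\\
H_\bP(a)&=\int V_\bP(\pi)\,\mathrm{Dir}_a(\dif\pi),\qquad
V_\bP(\pi):=\int\Bigl(\sum_{j:\pi_j>0}\frac{\pi_j}{p_j}\Bigr)^{-1}\dif\mu .\label{eq_rel2}
\end{align}

For $\sigma,\pi\in\Delta$, let $X=q_\sigma/q_\pi$, and let $Y$ have the same means and no larger variances. Then
\begin{align*}
1+\chi^2(Q_\sigma\|Q_\pi)=\sum_j(2\sigma_j\E_jX-\pi_j\E_jX^2)
\leq\sum_j(2\sigma_j\E_jY-\pi_j\E_jY^2)\leq1+\chi^2(P_\sigma\|P_\pi).
\end{align*}
This is~\eqref{eq_chi}. Together with~\eqref{eq_rel1}, it settles $1<\alpha\leq2$.

Let $\alpha<1$, and let $\pi$ have support $S$ with $|S|\leq d+1$. The functions
\begin{align*}
X_j:=\frac{\pi_j/q_j}{\sum_{l\in S}\pi_l/q_l},\qquad j\in S,
\end{align*}
have sum $1$, so they are affine functions of a statistic in $\Reals^d$. The corresponding $Y_j$ have sum $1$ and satisfy $\E_jY_j^2\leq\E_jX_j^2$. By the Cauchy--Schwarz inequality,
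\begin{align*}
V_\bP(\pi)\leq\sum_{j\in S}\frac{\E_jY_j^2}{\pi_j}\leq\sum_{j\in S}\frac{\E_jX_j^2}{\pi_j}=V_\bQ(\pi).
\end{align*}
Now~\eqref{eq_rel2} settles $\alpha<1$. The case $\alpha=1$ follows by the limit used in the proof of Theorem~\ref{thm_main}(b).

For $S=\{i,j\}$, direct calculation gives
\begin{align*}
V_\bP(\pi)=1-\frac{\pi_j}{\pi_i}\,\chi^2(P_i\|\pi_jP_i+\pi_iP_j).
\end{align*}
Hence, when $d=1$, all the inequalities follow from~\eqref{eq_chi} alone.
\end{proof}

\section{Conclusion}\label{sec_concl}
For finitely many hypotheses and an $r$-regular target experiment, strict inequalities between the divergences indexed by $\Lambda(d,r)$ allow every $d$-dimensional statistic to be reproduced in large samples, with the same means and exponentially smaller $r$-th central moments. Weak inequalities are necessary, and no other index gives a necessary condition. The largest order $r/(r-1)$ comes from H\"older's inequality, and the number $d+1$ comes from Helly's theorem. The interval $[-1,2]$ is the case of two hypotheses and variances.

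Three cases remain open. When one of the inequalities is an equality, Corollary~\ref{cor_rate} still gives the rate under its assumptions, but we do not decide dominance at equal sample sizes. We give no sufficient condition when the target has an infinite divergence of order $r/(r-1)$. We also do not treat infinite families of hypotheses.

\appendices
\section{Proof of Lemma~\ref{lem_approx}}\label{ap_approx}
\begin{proof}
(1) Take $\mu=\frac1k\sum_jP_j$, so that $0\leq p_j\leq k$. Let $\mathcal F_s$ be the finite $\sigma$-algebra generated by the functions $\lfloor2^sp_j\rfloor$. Let $\bP_s$ consist of the measures $(1-2^{-s})P_j+2^{-s}\mu$ on the atoms of $\mathcal F_s$ that have positive $\mu$-measure. This experiment is finite and positive. It is a garbling of both $\bP$ and $\bP_{s+1}$, obtained by recording the atom and, with a suitable probability, replacing it by an independent draw from $\mu$. Hence $D_\lambda(\bP_s)$ is nondecreasing in $s$ and at most $D_\lambda(\bP)$.

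The densities $(1-2^{-s})\E_\mu[p_j\mid\mathcal F_s]+2^{-s}$ converge to $p_j$ almost everywhere. For $\alpha<1$, bounded convergence gives the limit. For $\alpha>1$, Fatou's lemma on $\{p_i>0\}$ gives it. For $\alpha=1$, apply Fatou's lemma to the nonnegative lower semicontinuous function $x\log(x/y)-x+y$ of two densities.

(2) We have
\begin{align*}
\E_i(q_i/q_j)^{r'-1}\leq M_\bQ,\qquad\E_i(q_j/q_i)=1 .
\end{align*}
For $1/k\leq\alpha\leq r'$, convexity gives $e^{(\alpha-1)L}\leq\sum_j\{(q_i/q_j)^{r'-1}+q_j/q_i\}$. Dominated convergence shows that $H_\bQ$ is continuous in $\lambda$, and so is $D_\lambda(\bQ)$ where $\alpha\neq1$.

The function $W:=\max_j|\log(q_i/q_j)|$ has a finite exponential moment under $Q_i$, and
\begin{align*}
\Bigl|\frac{e^{(\alpha-1)L}-1}{\alpha-1}\Bigr|\leq We^{|\alpha-1|W}.
\end{align*}
Dominated convergence now gives joint continuity in $(\beta,\alpha)$ at $\alpha=1$. Finally, H\"older's inequality gives $H_\bQ(a)\leq M_\bQ$ at $\alpha=r'$, and the stated bound follows by monotonicity in $\alpha$.
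\end{proof}

\section{Proof of Lemma~\ref{lem_min}}\label{ap_min}
\begin{proof}
The function $h$ is continuous by dominated convergence, and $h\geq\int\min_jf_j\,\dif\mu>0$. Fix $n$ and $t$, and let $b$ minimize
\begin{align*}
g(b):=\sum_{j\in S}b_j\log t_j+n\log h(b)
\end{align*}
over the probability vectors on $S$. Let $\tau$ be the probability density $h(b)^{-1}\prod_jf_j^{b_j}$, and put
\begin{align*}
\ell_j:=\log f_j-\sum_{l\in S}b_l\log f_l,\qquad s_j:=\log t_j-\sum_{l\in S}b_l\log t_l .
\end{align*}
We have $|\ell_j|\leq W:=\max_{i,l}|\log(f_i/f_l)|$. By assumption, $W$ has a finite exponential moment under each measure $f_l\,\dif\mu$. Since $\tau\leq(\sum_lf_l)/\min h$, the variables $\ell_j$ have finite moment generating functions near $0$ under $\tau$, and their variances are bounded independently of $b$.

For $0\leq x\leq1$,
\begin{align*}
g(b+x(e_j-b))=g(b)+xs_j+n\log\E_\tau e^{x\ell_j}.
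\end{align*}
Minimality of $b$ gives $s_j+n\E_\tau\ell_j\geq0$. Put $U_j(y):=\sum_{l=1}^n(\ell_j(y_l)-\E_\tau\ell_j)$. Then
\begin{align*}
t_jf_j^{\otimes n}=\exp\bigl(g(b)+s_j+n\E_\tau\ell_j+U_j\bigr)\,\tau^{\otimes n}\geq e^{g(b)+U_j}\,\tau^{\otimes n}.
\end{align*}
By Jensen's inequality,
\begin{align}\label{eq_lower}
I_n(t)\geq\exp\Bigl(g(b)-\sum_{j\in S}\E_{\tau^{\otimes n}}|U_j|\Bigr)\geq e^{g(b)-C\sqrt n},
\end{align}
where $C$ does not depend on $n$ or $t$.

Choose an integer $J$ such that $\log h$ changes by at most $\epsilon/2$ when each coordinate changes by at most $k/J$. Let $F$ be the set of probability vectors on $S$ whose entries are multiples of $1/J$. Choose $j_0$ with $t_{j_0}=\min_jt_j$. Round $b_j$ down to a multiple of $1/J$ for $j\neq j_0$, and give the remaining mass to $j_0$. The resulting $b'\in F$ satisfies $\prod_jt_j^{b_j'}\leq\prod_jt_j^{b_j}$, so $g(b')\leq g(b)+\epsilon n/2$. By~\eqref{eq_lower}, $1/I_n(t)\leq e^{\epsilon n-g(b')}$ as soon as $C\sqrt n\leq\epsilon n/2$.
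\end{proof}

\section{Proof of Lemma~\ref{lem_cov}}\label{ap_cov}
\begin{proof}
Put $w:=1_{G^c}/Q_i^{\otimes n}(G)$. Then $0\leq w\leq2$, $\E_iw\leq2\eta$, and
\begin{align*}
\E_i[w(X-m_i)]=m_i-\E_i[X\mid G].
\end{align*}
Let $\mathcal F_l$ be generated by the first $l$ observations, and let $A_l$ be the operator that integrates the $l$-th observation with respect to $Q_i$. Define
\begin{align*}
w_l:=\E_i[w\mid\mathcal F_l],\qquad X_l:=X-A_lX .
\end{align*}
The bounds on $w$ pass to $w_l$. By independence, $\E_i[X_l\mid\mathcal F_l]=\E_i[X\mid\mathcal F_l]-\E_i[X\mid\mathcal F_{l-1}]$. Therefore
\begin{align*}
\sum_{l=1}^n\E_i[w_lX_l]=\sum_{l=1}^n\E_i\bigl[w\,\E_i[X_l\mid\mathcal F_l]\bigr]=\E_i[w(X-m_i)].
\end{align*}
For a real statistic $f$, H\"older's inequality in the $l$-th variable gives
\begin{align*}
|A_lf|\leq M_\bQ^{1/r'}\Bigl(\int|f|^r\,Q_j(\dif y_l)\Bigr)^{1/r}.
\end{align*}
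Hence $\|A_lf\|_j\leq M_\bQ^{1/r'}\|f\|_j$. Since $A_l$ preserves constants, $X_l=(X-m_j)-A_l(X-m_j)$ for every $j$, and the bound on $\|u\cdot X_l\|_j$ follows.
\end{proof}
\end{document}
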